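\documentclass[10pt,conference]{IEEEtran}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\code}{\mathscr{K}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bH}{\mathbf{H}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Proof of the Decode-and-Forward Source-Channel Theorem for the Multiple-Access Relay Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

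\begin{document}
\maketitle

\begin{abstract}
Murin, Dabora and G\"und\"uz gave six inequalities that suffice for lossless transmission of two correlated discrete memoryless sources over a discrete memoryless multiple-access relay channel (MARC) with side information at the relay and the destination. Their proof combines two Slepian-Wolf codes with an irregular channel code. We prove the same theorem without binning, auxiliary rates or typical sequences. The relay reads one codebook forwards, the destination reads it backwards, and one first-moment estimate gives all six inequalities. We then deduce their separation theorems for phase and Rayleigh fading MARCs, which assume channel state information at the receivers and sufficiently strong links to the relay.
\end{abstract}

\section{Introduction}

In a multiple-access relay channel (MARC), a relay assists several transmitters that share a destination. If the relay must also reconstruct what the transmitters observe, the network is called a multiple-access broadcast relay channel (MABRC). For independent messages, Kramer et al.\ \cite{KGG} and Sankar et al.\ \cite{SKM} obtained achievable regions from the decode-and-forward (DF) strategy of Cover and El Gamal \cite{CEG} and the backward decoding of Willems \cite{Willems}.

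In \cite{MDG} Murin, Dabora and G\"und\"uz treated correlated sources, with different side information at the relay and at the destination. Their main result, \cite[Thm.~1]{MDG}, is a set of six sufficient conditions for lossless transmission. Its proof, given in full in \cite{MDG13}, is the only one we know of. It uses one Slepian-Wolf code for each receiver, and carries the bin indices of both codes on a channel code with codebooks of unequal sizes. The paper \cite{MDG} also identifies fading channels for which separate source and channel coding is optimal, building on capacity results for those channels \cite{KGG}, \cite{Dabora}.

In \cite{Tuncel} Tuncel showed that a source can be broadcast without binning, provided that each receiver decodes from its channel output and its side information jointly. G\"und\"uz et al.\ studied two-source analogues for the compound multiple-access channel in \cite{GEGP09}. Closest to the present work is \cite{GEGP12}, which gives two schemes for a \emph{single} source in a relay network: sliding-window decoding without binning, and backward decoding with binning. With two transmitters, however, plain sliding-window decoding can fall short of backward decoding \cite{SKM}. Codewords indexed by source sequences, as in \cite{CES}, appear in further schemes for the MARC in \cite{MDG13} and \cite{MDG14}, each time together with a Slepian-Wolf code.

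\subsection*{Main Contributions}

We prove \cite[Thm.~1]{MDG} in full, for both the MARC and the MABRC, from Markov's inequality and the weak law of large numbers. We index the superposition codebook of \cite{KGG}, \cite{SKM} by two consecutive source blocks. The relay knows the earlier block and seeks the later one, while the destination knows the later block and seeks the earlier one. These are two instances of the same decoding problem, so one short lemma settles both. No source or channel coding theorem is invoked.

The ingredients are known. The omission of binning is Tuncel's idea. The lemma is a random-coding bound for maximum a posteriori decoding, of the kind found in \cite[Problem~5.16]{Gallager} and \cite{PPV}, and for correlated sources in \cite{YAG} and \cite{RFMG}. Error propagation is handled by the usual genie argument, see e.g.\ \cite{RU}. Our contribution is the observation that, combined with backward decoding, they give the whole theorem and make its two-layer construction unnecessary.

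We also derive the fading results \cite[Thms.~2--4]{MDG}, without assuming the capacity region of the fading MARC. The necessary conditions for discrete channels in \cite[Props.~1,~2]{MDG} are neither used nor reproved.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:DM} states and proves the main theorem, and Section~\ref{sec:fading} applies it to fading channels.

\section{Notations and Model}\label{sec:model}

Logarithms are to base $2$. Boldface letters denote sequences, and a single-letter distribution evaluated at sequences denotes the product over the letters. The letter $A$ ranges over the three nonempty subsets of $\{1,2\}$. We write $A^c=\{1,2\}\setminus A$, $S_A=(S_i)_{i\in A}$ and $S=(S_1,S_2)$.

The sources and the side information are $M$ independent and identically distributed (i.i.d.) samples from a distribution $p(s_1,s_2,w,w_3)$ on a finite alphabet. Transmitter $i$ observes $S_i^M$, the relay observes $W_3^M$, and the destination observes $W^M$. A discrete memoryless (DM) channel $p(y,y_3|x_1,x_2,x_3)$ with finite alphabets is used $N$ times. Here $X_3$ and $Y_3$ are the input and output of the relay. As usual, we may regard the outputs at each time as a function of the current inputs and an independent noise variable.

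In an $(M,N)$ code, $X_i^N$ is a function of $S_i^M$ for $i=1,2$, and $X_{3,k}$ is a function of $(Y_3^{k-1},W_3^M)$. For the MARC, an error occurs if the destination's estimate of $S^M$ from $(Y^N,W^M)$ is wrong. For the MABRC, an error also occurs if the relay's estimate from $(Y_3^N,W_3^M)$ is wrong. A source-channel rate $\kappa$ is \emph{achievable} if, along every sequence of lengths with $M\to\infty$ and $N/M\to\kappa$, there are codes with vanishing error probability. This covers the lengths with $N/M=\kappa$ considered in \cite{MDG}. Our converse needs only one such sequence.

The fading Gaussian channel is given by
\begin{align*}
Y&=H_{11}X_1+H_{21}X_2+H_{31}X_3+Z,\\
Y_3&=H_{13}X_1+H_{23}X_2+Z_3,
\end{align*}
with $Z,Z_3\sim\CN(0,1)$, and with $\E|X_{i,k}|^2\le P_i$ required for $i=1,2,3$ and every time $k$. Each $H_{ij}$ is a real constant $a_{ij}$ times a variable that is uniform on the unit circle (\emph{phase} fading) or $\CN(0,1)$ (\emph{Rayleigh} fading). The coefficients and noises are mutually independent and i.i.d.\ in time. Each coefficient is known only to the receiver of its link (Rx-CSI).

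\section{Source-Channel Coding Without Binning for DM MARCs and MABRCs}\label{sec:DM}

\subsection{The Achievable Rate}

\begin{theorem}[{\cite[Thm.~1]{MDG}}]\label{thm:main}
Suppose that, for some distribution $p(v_1)p(x_1|v_1)p(v_2)p(x_2|v_2)p(x_3|v_1,v_2)$,
\begin{subequations}\label{eq:main}
\begin{align}
H(S_1|S_2,W_3)&<\kappa I(X_1;Y_3|X_2,V_1,X_3)\\
H(S_2|S_1,W_3)&<\kappa I(X_2;Y_3|X_1,V_2,X_3)\\
H(S_1,S_2|W_3)&<\kappa I(X_1,X_2;Y_3|V_1,V_2,X_3)\\
H(S_1|S_2,W)&<\kappa I(X_1,X_3;Y|X_2,V_2)\\
H(S_2|S_1,W)&<\kappa I(X_2,X_3;Y|X_1,V_1)\\
H(S_1,S_2|W)&<\kappa I(X_1,X_2,X_3;Y).
\end{align}
\end{subequations}
Then $\kappa$ is achievable for the DM MABRC, and hence for the DM MARC.
\end{theorem}

The proof occupies the next two subsections.

\subsection{A Decoding Lemma}

Let $(C,Y)$ be a pair with $I(C;Y)<\infty$, where $p(y|c)$ is a mass function or a density. For each $A$ let $U_A$ be a function of $C$. Let $(\bS,\bW)$ consist of $m$ i.i.d.\ samples of $(S,W)$. Independently of it, let $\{\bC(\bs):\bs\in\mS_1^m\times\mS_2^m\}$ be a random family of words of length $n$ with the following property.
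\begin{itemize}
\item[(P)] Each $\bC(\bs)$ has law $p(\bc)$. If $\{i:\bt_i\ne\bs_i\}=A$, then given $\bC(\bs)$ the word $\bC(\bt)$ has law $p(\bc|\bU_A)$, where $\bU_A$ is computed from $\bC(\bs)$ letter by letter.
\end{itemize}
That is, changing the sources in $A$ keeps the part $U_A$ of the word and redraws the rest. Let $\bY$ be the output of the memoryless channel $p(y|c)$ with input $\bC(\bS)$.

\begin{lemma}\label{lem:decode}
Let $\hat\bS$ maximize $p(\bt,\bW)\,p(\bY|\bC(\bt))$ over $\bt$. If $m\to\infty$, $n/m\to\lambda$, and
\[
H(S_A|S_{A^c},W)<\lambda I(C;Y|U_A)\quad\text{for every }A,
\]
then $\Pr(\hat\bS\ne\bS)\to0$.
\end{lemma}

\begin{IEEEproof}
An error forces $\Lambda_A\ge1$ for some $A$, where
\[
\Lambda_A=\sum_{\bt:\,\{i:\,\bt_i\ne\bS_i\}=A}
\frac{p(\bt,\bW)\,p(\bY|\bC(\bt))}{p(\bS,\bW)\,p(\bY|\bC(\bS))}.
\]
Condition on $T=(\bS,\bW,\bC(\bS),\bY)$. Given the first three entries of $T$, the output $\bY$ is independent of the family of words. So by (P), each factor $p(\bY|\bC(\bt))$ has conditional mean $p(\bY|\bU_A)$, with $\bU_A$ computed from $\bC(\bS)$. The weights $p(\bt,\bW)$ add up to at most $p(\bS_{A^c},\bW)$. Hence
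\begin{equation}\label{eq:key}
\E\{\Lambda_A|T\}\le
\frac{p(\bY|\bU_A)}{p(\bS_A|\bS_{A^c},\bW)\,p(\bY|\bC(\bS))}\triangleq\rho_A .
\end{equation}
By the weak law of large numbers, $\frac1m\log\rho_A$ tends in probability to $H(S_A|S_{A^c},W)-\lambda I(C;Y|U_A)<0$. Thus $\rho_A\to0$ in probability, and Markov's inequality given $T$ yields $\Pr(\Lambda_A\ge1)\le\E\min\{1,\rho_A\}\to0$.
\end{IEEEproof}

\subsection{Proof of Thm.~\ref{thm:main}}\label{subsec:proof}

\subsubsection{Code construction}
Fix $B$ so large that \eqref{eq:main} holds with $\lambda=\kappa B/(B+1)$ in place of $\kappa$. Put $m=\lceil M/B\rceil$ and $n=\lfloor N/(B+1)\rfloor$, so that $n/m\to\lambda$. We use $B+1$ channel blocks of length $n$ and ignore any remaining channel uses. Split the source samples into blocks $(\bS_b,\bW_b,\bW_{3,b})$, $b=1,\dots,B$, of length $m$, padding with fewer than $B$ dummy samples. Add dummy blocks $\bS_0$ and $\bS_{B+1}$. All dummy samples are drawn independently from the source distribution. They are part of the random code, and so are known to all nodes.

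For $i=1,2$ and all $\bs_i',\bs_i\in\mS_i^m$, draw words of length $n$,
\begin{align*}
\bV_i(\bs_i')&\sim p(\bv_i),\\
\bX_i(\bs_i',\bs_i)&\sim p(\bx_i|\bV_i(\bs_i')),\\
\bX_3(\bs_1',\bs_2')&\sim p(\bx_3|\bV_1(\bs_1'),\bV_2(\bs_2')),
\end{align*}
using fresh randomness for every word. Let $C=(V_1,V_2,X_1,X_2,X_3)$, and let $\bC(\bs',\bs)$ collect the five words selected by $\bs'=(\bs_1',\bs_2')$ and $\bs=(\bs_1,\bs_2)$.

\subsubsection{Encoding}
In block $b=1,\dots,B+1$, transmitter $i$ sends $\bX_i(\bS_{i,b-1},\bS_{i,b})$. The relay sends $\bX_3(\tilde\bS_{b-1})$, where $\tilde\bS_{b-1}$ is its estimate of $\bS_{b-1}$.

\subsubsection{Decoding}
The relay works forwards from $\tilde\bS_0=\bS_0$, and the destination works backwards from $\hat\bS_{B+1}=\bS_{B+1}$. For $1\le b\le B$, with ties broken by a fixed rule,
\begin{subequations}\label{eq:dec}
\begin{align}
\tilde\bS_b&=\argmax_{\bt}\;p(\bt,\bW_{3,b})\,p\big(\bY_{3,b}\big|\bC(\tilde\bS_{b-1},\bt)\big),\label{eq:decR}\\
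\hat\bS_b&=\argmax_{\bt}\;p(\bt,\bW_{b})\,p\big(\bY_{b+1}\big|\bC(\bt,\hat\bS_{b+1})\big).\label{eq:decD}
\end{align}
\end{subequations}

\subsubsection{Error probability}
Each $\bC(\bs',\bs)$ has law $p(\bc)$. If we change some of its four indices, the words that carry none of them are kept, and the others are drawn afresh. Whenever an $X$-word is kept, so are the $V$-words from which it was drawn. The fresh words therefore follow the conditional law of $C$ given the kept part $U$. Thus both families $\bC(\bs',\cdot)$ and $\bC(\cdot,\bs)$ satisfy (P), with the following kept parts.
\begin{center}
\small
\renewcommand{\arraystretch}{1.15}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{l|l|l}
Changed & Kept part $U$ & $I(C;Y_3|U)$\\ \hline
$\bs_1$ & $V_1,V_2,X_2,X_3$ & $I(X_1;Y_3|X_2,V_1,X_3)$\\
$\bs_2$ & $V_1,V_2,X_1,X_3$ & $I(X_2;Y_3|X_1,V_2,X_3)$\\
$\bs_1,\bs_2$ & $V_1,V_2,X_3$ & $I(X_1,X_2;Y_3|V_1,V_2,X_3)$\\ \hline\hline
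Changed & Kept part $U$ & $I(C;Y|U)$\\ \hline
$\bs_1'$ & $V_2,X_2$ & $I(X_1,X_3;Y|X_2,V_2)$\\
$\bs_2'$ & $V_1,X_1$ & $I(X_2,X_3;Y|X_1,V_1)$\\
$\bs_1',\bs_2'$ & none & $I(X_1,X_2,X_3;Y)$
\end{tabular}
\end{center}
The last column uses the fact that the outputs depend on $C$ only through $(X_1,X_2,X_3)$. In the first row we also dropped $V_2$ from the conditioning, since the law $p(x_1|v_1)p(y_3|x_1,x_2,x_3)$ of $(X_1,Y_3)$ given $U$ does not involve $v_2$. The second row is symmetric. These six quantities are the mutual informations in \eqref{eq:main}.

Consider a \emph{genie-aided} system, in which the true source blocks replace the estimates in the relay's input and on the right-hand sides of \eqref{eq:dec}. Its input in block $b$ is $\bC(\bS_{b-1},\bS_b)$. The source blocks are independent of each other and of the words. Hence, given $\bS_{b-1}$, rule \eqref{eq:decR} is the decoder of Lemma~\ref{lem:decode} for the family $\bC(\bS_{b-1},\cdot)$, with $(W_3,Y_3)$ in place of $(W,Y)$. Likewise, given $\bS_{b+1}$, rule \eqref{eq:decD} is that decoder for $\bC(\cdot,\bS_{b+1})$. The laws of these families do not depend on the given block. Let $F$ be the event that at least one of the $2B$ genie-aided decisions is wrong. Since $B$ is fixed, the lemma gives $\Pr(F)\to0$.

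Now run the actual system with the same code, sources and noise. Outside $F$, induction on increasing $b$ shows that $\tilde\bS_b=\bS_b$ and that the two systems have the same inputs and outputs. Induction on decreasing $b$ then shows that $\hat\bS_b=\bS_b$. So the error probability, averaged over the random code, is at most $\Pr(F)$, and some realization of the code does at least as well. \hfill$\blacksquare$

\subsection{Discussion}

The proof in \cite{MDG13} has four binning maps with four rates, and a channel decoder followed by a source decoder at each receiver. The constraints of these four decoders are derived separately and then combined by eliminating the rates. Here \eqref{eq:key} replaces all of these steps. Competing sequences are weighted by their probabilities instead of being counted, so their sum is bounded by a marginal probability and no typical sets are needed. The price is that our decoders are joint source-channel decoders, as in Tuncel's operational separation \cite{Tuncel}. The words are still drawn independently of the source statistics.

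The old and the new index of each transmitter range over the same set, so our encoding is regular. This does not conflict with the loss found for regular encoding in \cite[Sec.~III-B]{MDG}, which arises when the channel indices are decoded before the side information is used.

\begin{remark}\label{rem:general}
Finiteness of the channel alphabets was not used. The proof applies unchanged to memoryless channels with output densities, provided that $I(C;Y)$ and $I(C;Y_3)$ are finite.
\end{remark}

\section{Separation for Fading Gaussian MARCs and MABRCs}\label{sec:fading}

Define the received powers
\[
G_A=\sum_{i\in A\cup\{3\}}|H_{i1}|^2P_i,\qquad
G_{3,A}=\sum_{i\in A}|H_{i3}|^2P_i,
\]
and put $\Gamma_A=\E\log(1+G_A)$, $\Gamma_{3,A}=\E\log(1+G_{3,A})$ and $\eta_A=H(S_A|S_{A^c},W)$.

\begin{theorem}[{cf.\ \cite[Thms.~2--4]{MDG}}]\label{thm:fading}
Consider a phase or Rayleigh fading MARC with Rx-CSI, in which $\Gamma_A\le\Gamma_{3,A}$ for every $A$. If $\eta_A<\kappa\Gamma_A$ for every $A$, then $\kappa$ is achievable with separate source and channel encoders and decoders. If $\kappa$ is achievable by any codes, then $\eta_A\le\kappa\Gamma_A$ for every $A$. Both statements hold for the MABRC if, in addition,
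\begin{equation}\label{eq:side}
H(S_A|S_{A^c},W_3)\le\eta_A\quad\text{for every }A.
\end{equation}
\end{theorem}

\begin{remark}
For both fading models, the hypotheses of \cite{MDG} on the channel can be written as
\begin{equation}\label{eq:hyp}
1+\E G_A\le\big(\E\{(1+G_{3,A})^{-1}\}\big)^{-1}\quad\text{for every }A.
\end{equation}
For phase fading this reads $G_A\le G_{3,A}$, as in \cite[Thm.~2]{MDG}. For Rayleigh fading put $\gamma_i=a_{i3}^2P_i$ and
\[
\psi(\gamma)=\int_0^\infty\frac{e^{-t/\gamma}}{1+t}\,dt=e^{1/\gamma}E_1(1/\gamma),
\]
where $E_1$ is the exponential integral. The density of $G_{3,A}$ is $e^{-t/\gamma_i}/\gamma_i$ for $A=\{i\}$, and $(e^{-t/\gamma_2}-e^{-t/\gamma_1})/(\gamma_2-\gamma_1)$ for $A=\{1,2\}$. So the right-hand side of \eqref{eq:hyp} is $\gamma_i/\psi(\gamma_i)$ or $(\gamma_2-\gamma_1)/(\psi(\gamma_2)-\psi(\gamma_1))$, as in \cite[Thm.~3]{MDG}, with degenerate cases read as limits. By Jensen's inequality on both sides, \eqref{eq:hyp} implies our hypothesis:
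\[
\Gamma_A\le\log(1+\E G_A)\le-\log\E\{(1+G_{3,A})^{-1}\}\le\Gamma_{3,A}.
\]
\end{remark}

\subsection{Achievability Proof of Thm.~\ref{thm:fading}}

\subsubsection{Source code}
We have $\eta_{\{1\}}+\eta_{\{2\}}\le\eta_{\{1,2\}}$ and $\Gamma_{\{1,2\}}\le\Gamma_{\{1\}}+\Gamma_{\{2\}}$. So, as each $R_i$ ranges over $(\eta_{\{i\}},\kappa\Gamma_{\{i\}})$, the sum $R_1+R_2$ covers $(\eta_{\{1,2\}},\kappa\Gamma_{\{1,2\}})$. We can thus choose $R_i=r_i/q$, with positive integers $r_1,r_2,q$, such that $R_A=\sum_{i\in A}R_i$ satisfies
\[
\eta_A<R_A<\kappa\Gamma_A\le\kappa\Gamma_{3,A}\quad\text{for every }A.
\]
Assign to each sequence in $\mS_i^M$ an independent, uniformly drawn label of $\ell=\lceil M/q\rceil$ letters from $\{0,1\}^{r_i}$. Let $J_i$ be the label of $S_i^M$. Apply Lemma~\ref{lem:decode} with $Y=C$ a pair of letters, $U_A$ the letters of the transmitters in $A^c$, and $\lambda=1/q$. Since $\lambda I(C;Y|U_A)=R_A$, the sources can be recovered from $(J_1,J_2,W^M)$ with vanishing error probability. Under \eqref{eq:side} the same holds with $W_3^M$ in place of $W^M$.

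\subsubsection{Channel code}
Averaged over the labelling, $(J_1,J_2)$ consists of $\ell$ i.i.d.\ samples of two independent uniform sources (cf.\ \cite[Thm.~5.2]{GEGP09}). We send them with the code of Section~\ref{subsec:proof}, at rate $\lim N/\ell=\kappa q$, with no side information and constant $V_1,V_2$. Each receiver's fading coefficients are counted as part of its output. Let $X_1,X_2,X_3$ be independent, with $X_i$ a $\CN(0,P_i)$ variable that is set to zero when its modulus exceeds $L$.

By independence, the inputs in the conditioning in \eqref{eq:main} can be subtracted from the outputs, which leaves six finite unconditional mutual informations. For $L=\infty$ they equal $\Gamma_{3,A}$ and $\Gamma_A$. Mutual information is lower semicontinuous under weak convergence of the joint law \cite{Posner}. Hence, for some finite $L$, each of them still exceeds $R_A/\kappa$. The corresponding entropies are $qR_A$, so \eqref{eq:main} holds at rate $\kappa q$. By Remark~\ref{rem:general}, both receivers recover $(J_1,J_2)$ with vanishing average error probability.

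\subsubsection{Power constraints}
It remains to find one realization of the whole random code $\code$ that meets the constraints at every time. Unused channel uses carry zeros, as do the words of a node with $P_i=0$. We may assume that at least one source is nonconstant. The relay's word in block~$1$, and the words of a transmitter with a constant source, are determined by $\code$. We do not send these words, since each receiver can add their contribution itself using its CSI.

For each remaining node $i$ and time $k$, let $\pi_{i,k}=\E\{|X_{i,k}|^2\,|\,\code\}$ in the genie-aided system. Its mean is $\E|X_i|^2<P_i$. Its variance is the covariance of $|X_{i,k}|^2$ between two runs with the same code and independent sources. Words with different indices are i.i.d., so this is at most $L^4$ times the probability that both runs use the same index. The index contains at least $\ell/B-B$ letters of the label of a nonconstant source $S_j$. That probability is therefore at most $(\max_{s_j}p(s_j))^M+2^{B-\ell/B}$, which is exponentially small in $M$.

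By Chebyshev's inequality and a union bound over at most $3N$ pairs $(i,k)$, there is a $\delta>0$ such that, with probability tending to one, $\pi_{i,k}\le P_i-\delta$ for all these pairs. The powers in the actual system exceed $\pi_{i,k}$ by at most $L^2\Pr(F|\code)$. This term and the error probability given $\code$ both tend to zero in probability, so a suitable realization exists. \hfill$\blacksquare$

\subsection{Converse Proof of Thm.~\ref{thm:fading}}

It suffices to treat the MARC. As in \cite{KGG}, the point is that uniform phases make correlation between the inputs useless. Fix $A$, and put
\[
Y_k'=\sum_{i\in A\cup\{3\}}H_{i1,k}X_{i,k}+Z_k .
\]
Let $\bH$ collect all the destination's coefficients, and let $D_k$ collect their three magnitudes at time $k$. The pair $(\bH,Z^N)$ is independent of the sources, the side information and all inputs. Given $(S_{A^c}^M,\bH)$, the sequences $Y^N$ and $Y'^N$ determine each other. By Fano's inequality, and since conditioning reduces differential entropy,
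\begin{align*}
M\eta_A-o(M)&\le I(S_A^M;Y'^N|S_{A^c}^M,W^M,\bH)\\
&\le\sum_{k=1}^N\big(h(Y_k'|D_k)-h(Z_k)\big).
\end{align*}
Given $D_k$, the phases are independent and uniform, so all cross terms vanish and
\[
\E\{|Y_k'|^2\,|\,D_k\}\le1+\sum_{i\in A\cup\{3\}}|H_{i1,k}|^2P_i .
\]
The circularly symmetric Gaussian law maximizes entropy for a given second moment. Each summand is therefore at most $\Gamma_A$. Dividing by $M$ and letting $M\to\infty$ gives $\eta_A\le\kappa\Gamma_A$. \hfill$\blacksquare$

\end{document}
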